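\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{ass}[theo]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{d_{\rm TV}}

\begin{document}
\title{Pre-scheduled random arrivals with a bounded delay density:\\ exact asymptotics of the distance from the Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
\noindent
Clients arrive at the times $i/\lambda+\sigma\xi_i$, $i\in\mathbb Z$, where the $\xi_i$ are i.i.d.\ with a fixed bounded density; independent cancellations are allowed. Guadagni, Ndreca and Scoppola proved that the number of arrivals in a fixed window is asymptotically Poisson for large $\sigma$. We find the asymptotics, as $\lambda\sigma\to\infty$, of the total variation distance $\Delta$ between the whole process in a window of length $T$ and the Poisson process with the same intensity. If $T/\sigma\to0$ with $\lambda T$ bounded away from zero, $\Delta$ is equivalent to an explicit multiple of $T/\sigma$. If $T/\sigma$ has a finite positive limit, $\Delta$ tends to the distance between two Gaussian noises. If $T/\sigma\to\infty$, at any speed, then $1-\Delta=\exp(-(I_*+o(1))T/\sigma)$ with an explicit $I_*$. For the Poisson process of constant rate we give a necessary and sufficient condition for convergence, and the same asymptotics when the density has bounded variation and $\lambda T\to\infty$.
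\end{abstract}

\noindent{\bf Keywords:} scheduled arrivals, perturbed lattice, Poisson approximation, total variation, Chernoff exponent.

\section{Introduction}

The purpose of this paper is to measure how well a schedule blurred by large random delays can be told apart from a Poisson process, when all the arrival times in a window are observed.

The question comes from air traffic, where landings are planned and yet look Poissonian over short periods. Guadagni, Ndreca and Scoppola \cite{GNS} modelled them by \emph{pre-scheduled random arrivals} (PSRA): client $i$ is due at time $i/\lambda$, is delayed by $\sigma\xi_i$, and is cancelled with probability $1-\gamma$. They assume that the $\xi_i$ have a bounded continuous density $f$ with finite variance. Their theorem states that the number of arrivals in a window of fixed length $T$ converges in total variation to a Poisson variable as $\sigma\to\infty$. They also show that the two processes produce very different queues in heavy traffic, so the approximation must fail on some longer time scale.

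The model itself is older, see Nelsen and Williams \cite{NW}, and weak convergence to the Poisson process under independent displacements is classical, see Stone \cite{St}. The number of arrivals is a sum of independent indicators. Its distance from the Poisson law is therefore described by the results of Barbour and Hall \cite{BH} and of Deheuvels and Pfeifer \cite{DP}; Hambly and Jones \cite{HJ} gave bounds of this kind for a lattice with stable displacements. For the whole process the best bound we know is that of Roos \cite[Proposition 3.1]{Ro}. Let $\Delta$ be the total variation distance, in the window, between the PSRA process and the Poisson process with the same intensity. Roos's bound gives $\Delta\le7.8\,\gamma\|f\|_\infty T/\sigma$. Together with \cite{BH} this fixes the order of $\Delta$ for $T\ll\sigma$. It does not give the constant, and it is empty once $T$ is a moderate multiple of $\sigma$.

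We obtain the asymptotics on all three scales, assuming only that $f$ is bounded. As $\lambda\sigma\to\infty$,
\begin{align}
\Delta&\sim \gamma\|f\|_2^2\,c(\gamma\lambda T)\,T/\sigma &&\text{if } T/\sigma\to0,\ \liminf\lambda T>0,\label{r1}\\
\Delta&\to\Phi(a_0)\in(0,1) &&\text{if } T/\sigma\to a_0\in(0,\infty),\label{r2}\\
-\log(1-\Delta)&\sim I_*\,T/\sigma &&\text{if } T/\sigma\to\infty.\label{r3}
\end{align}
Here $c$ is an explicit function with $c(\infty)=(2\pi e)^{-1/2}$, $\Phi(a_0)$ is the distance between white noise and an explicit Gaussian noise on $[0,a_0]$, and
\[
I_*=\max_{0<s<1}\frac1{4\pi}\int_\R\Big[\log\big(1-s\gamma|\hat f(\omega)|^2\big)-s\log\big(1-\gamma|\hat f(\omega)|^2\big)\Big]d\omega ,
\]
where $\hat f$ is the characteristic function of the $\xi_i$. Since $(1-\Delta)/2$ is the least average error of a test between the two processes, \eqref{r3} identifies the optimal error exponent. For standard exponential $\xi_i$ and no cancellations, $I_*=1/8$.

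The main results are \eqref{r2} and \eqref{r3}. The second does not follow from the first, because $T$ may grow arbitrarily fast with $\sigma$. Its proof cuts the schedule into blocks. A block has a fixed number of clients, which by itself would cost a term of order $\log(\lambda\sigma)$ per block in the exponent. We show that the exchange of clients between neighbouring blocks cancels this term.

Our starting point is a second moment formula adapted from the work of Han and Niles-Weed \cite{HN} on permutation mixtures. The overlap matrix, the use of complex Gaussian variables and the bound by a product of factors $(1-\beta_j)^{-1}$ are found there. The product of factors $(1-\beta_j^2)^{-1/2}$ occurs in a lower bound of Liang and Han \cite{LH}, and Gaussian chaos limits for related sums over permutations were found by Harchaoui, Liu and Pal \cite{HLP}. Identifying a likelihood ratio through its second moment is the idea of small subgraph conditioning, see Janson \cite{Ja}.

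Section 2 sets up the model and the second moment formula. Sections 3, 4 and 5 prove \eqref{r1}, \eqref{r2} and \eqref{r3}. Section 6 passes to the Poisson process of constant rate, and Section 7 lists some open problems.

\section{Description of the model: the likelihood ratio}

The arrival times are $t_i=i/\lambda+\sigma\xi_i$, $i\in\mathbb Z$, and each client is kept independently with probability $\gamma\in(0,1]$. We observe the unlabelled arrival times in $(t,t+T]$.

\begin{ass}\label{ass}
The $\xi_i$ are i.i.d.\ with a density $f\le M<\infty$.
\end{ass}

This assumption is in force throughout. We measure time from $t$ in units of $\sigma$, and put
\[
n=\lambda\sigma,\qquad a=T/\sigma,\qquad y_i=(i/\lambda-t)/\sigma .
\]
The \emph{sites} $y_i$ have spacing $1/n$, the window is $[0,a]$ up to an endpoint, and $na=\lambda T$. Limits are taken along arbitrary sequences of $(\lambda,\sigma,t,T)$ with $n\to\infty$, while $f$ and $\gamma$ stay fixed. In particular they are uniform in $t$. Constants $c,C$ may depend on $f$ and $\gamma$.

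Client $i$ arrives with density $p_i(x)=\gamma f(x-y_i)$. If $[y]$ is the largest site not exceeding $y$, the intensity is
\[
\rho(x)=\sum_ip_i(x)=\gamma n\,r(x),\qquad r(x)=\int_\R f(x-[y])\,dy .
\]
The function $r$ has period $1/n$ and mean $1$. Let $P$ be the law of the set $\eta$ of arrivals in the window, and $Q$ the law of the Poisson process with intensity $\rho$ there. We study
\[
\Delta=\dtv(P,Q)=\sup_E|P(E)-Q(E)|.
\]
Quotients $0/0$ are read as $0$.

\begin{lem}\label{riem}
Uniformly over intervals $J$ with $n|J|$ bounded away from zero,
\begin{gather}
\int_J\int_\R|f(x-[y])-f(x-y)|\,dy\,dx=o(|J|),\label{L1}\\
\int_J|r-1|=o(|J|),\qquad \int_J\frac{\sum_ip_i^2}{\rho}=\big(\gamma\|f\|_2^2+o(1)\big)|J|.\label{L2}
\end{gather}
\end{lem}

\begin{proof}
Write $y=y_i+v$ with $0\le v<1/n$. A point lies in at most $n|J|+1$ of the intervals $J-y_i$. So the left side of \eqref{L1} is at most $(|J|+1/n)\sup_{v\le1/n}\|f-f(\cdot-v)\|_1=o(|J|)$. Since $f$ is bounded, it follows that $r(x)\to1$ and $\int f(x-[y])^2dy\to\|f\|_2^2$ in mean for $x$ uniform on $J$. Finally $\sum p_i^2/\rho=\gamma\int f(x-[y])^2dy/r(x)\le M$, and bounded convergence applies.
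\end{proof}

We need the likelihood ratio in a slightly wider setting. A \emph{family} is a countable collection of densities $p_i$ on a space $W$, with masses $\mu_i\le1$ and $0<\mu=\sum\mu_i<\infty$. Client $i$ independently produces one point with density $p_i$, or no point with probability $1-\mu_i$. Define $\rho,P,Q$ as before. On $L^2(W)$ put
\[
v_i=p_i/\sqrt\rho,\qquad Bu=\sum_i\langle v_i,u\rangle v_i,\qquad \tau=\tr B=\int\frac{\sum_i p_i^2}{\rho}\le\mu .
\]
Let $\beta_1\ge\beta_2\ge\dots$ be the eigenvalues of $B$, with real orthonormal eigenfunctions $e_j$. By the Cauchy--Schwarz inequality, $\beta_1\le\max\mu_i$.

Take independent standard complex Gaussian variables $w_j$, so that $\E|w_j|^2=1$, and set $Z_i=\sum_j\langle v_i,e_j\rangle w_j$. Then $\E Z_i\bar Z_{i'}=\langle v_i,v_{i'}\rangle$, and
\begin{equation}\label{diag}
V:=\sum_i|Z_i|^2=\sum_j\beta_j|w_j|^2,\qquad \sum_iZ_i^2=\sum_j\beta_jw_j^2 .
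\end{equation}
Let $G(Z)=\prod_i(1+Z_i)e^{-Z_i}$. From $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$ we get
\begin{equation}\label{dom}
|G(Z)|^2\le e^V,\qquad\text{and}\quad \E e^V=\prod_j(1-\beta_j)^{-1}\ \text{ if }\beta_1<1 .
\end{equation}

\begin{lem}\label{second}
The ratio $L=dP/dQ$ exists and $L\le e^\mu$. If the family is finite or $\beta_1<1$, then $\E_QL^2=\E|G(Z)|^2$.
\end{lem}

\begin{proof}
Under $Q$, give a point at $x$ the label $i$ with probability $p_i(x)/\rho(x)$, and let $N_i$ count the label $i$. With respect to this labelled Poisson process, the labelled arrivals have density $\prod_i\ell_i(N_i)\le e^\mu$, where
\[
\ell_i(N)=e^{\mu_i}\big((1-\mu_i)1_{N=0}+1_{N=1}\big)=(1+\partial_u)\big[(1+u)^Ne^{-\mu_iu}\big]_{u=-1}.
\]
Hence $L=\E[\prod\ell_i(N_i)\mid\eta]$. Label the points a second time, independently given $\eta$, with counts $N_i'$. Then $\E_QL^2=\E\prod\ell_i(N_i)\ell_i(N_i')$.

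The numbers of points with labels $(i,i')$ are independent Poisson variables with means $\langle v_i,v_{i'}\rangle$, and $\sum_{i'}\langle v_i,v_{i'}\rangle=\mu_i$. So, with indices in a finite set $F$,
\[
\E\prod_i(1+u_i)^{N_i}(1+u_i')^{N_i'}e^{-\mu_i(u_i+u_i')}
=\exp\sum_{i,i'}\langle v_i,v_{i'}\rangle u_iu'_{i'}
=\E\exp\sum_i(u_iZ_i+u_i'\bar Z_i).
\]
Apply $1+\partial$ in every variable at the point $-1$. This gives
\[
\E\prod_{i\in F}\ell_i(N_i)\ell_i(N_i')=\E\prod_{i\in F}|(1+Z_i)e^{-Z_i}|^2 .
\]
For an infinite family let $F$ increase. The two integrands are dominated by $e^{2\mu}$ and $e^V$.
\end{proof}

\section{Distance from the Poisson process: short windows}

For $N$ Poisson with mean $\mu$ define
\[
c(\mu)=\frac{\E|(N-\mu)^2-N|}{4\mu}.
\]
This function is positive and continuous. As $\mu\to\infty$ it tends to $\frac14\E|\zeta^2-1|=(2\pi e)^{-1/2}$, where $\zeta$ is standard normal.

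\begin{lem}\label{short}
For a family with $\tau\le1/2$, put $\theta=\sum\mu_i^2/\mu$. Then
\[
|\dtv(P,Q)-\theta c(\mu)|\le\tfrac12\big(\tfrac12(\tau^2-\theta^2)+8\tau^3\big)^{1/2}.
\]
\end{lem}

\begin{proof}
Expand $G(zZ)=\sum_kG_kz^k$, so that $G_0=1$, $G_1=0$ and $G_2=-\frac12\sum Z_i^2$. The law of $Z$ is invariant under multiplication by a phase. Hence, for $|z|^2=1/(2\tau)$,
\[
\sum_k|z|^{2k}\E|G_k|^2=\E|G(zZ)|^2\le\prod_j(1-|z|^2\beta_j)^{-1}\le2 .
\]
Thus $\sum_{k\ge3}\E|G_k|^2\le8\tau^3$. Also $\E|G_2|^2=\frac12\sum\beta_j^2\le\frac12\tau^2$. By Lemma \ref{second}, $\E_Q(L-1)^2\le\frac12\tau^2+8\tau^3$.

Let $N$ be the number of points and $U=(N-\mu)^2-N$. Then $\E_QU=0$, $\E_QU^2=2\mu^2$ and $\E_PU=-\theta\mu$. The orthogonal projection of $L-1$ on $U$ is therefore $-\theta U/(2\mu)$. It has squared $L^2$ norm $\theta^2/2$ and $L^1$ norm $2\theta c(\mu)$. Since $2\dtv(P,Q)=\E_Q|L-1|$, the claim follows from Pythagoras' theorem and the Cauchy--Schwarz inequality.
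\end{proof}

\begin{theo}\label{T1}
Let $f$ be bounded, $\lambda\sigma\to\infty$, $T/\sigma\to0$ and $\liminf\lambda T>0$. Then
\[
\Delta\sim\gamma\|f\|_2^2\,c(\gamma\lambda T)\,T/\sigma .
\]
\end{theo}

\begin{proof}
By \eqref{L2}, $\mu\sim\gamma na$ and $\tau\sim\gamma\|f\|_2^2a$. By \eqref{L1} and $a\to0$, the function $y\mapsto a^{-1}\int_0^af(x-[y])\,dx$ tends to $f(-y)$ in $L^1$. Being bounded, it also converges in $L^2$. Its squared norm is $\sum\mu_i^2/(\gamma^2na^2)$. Hence $\theta\sim\tau$, and the error in Lemma \ref{short} is $o(a)$.
\end{proof}

\section{Distance from the Poisson process: critical windows}

When $T$ is comparable to $\sigma$, every eigenvalue of $B$ contributes. Given a summable sequence $\kappa_j\in[0,1)$ and independent standard normal variables $\zeta_j$, let
\begin{equation}\label{Lam}
\Lambda=\prod_j(1-\kappa_j)^{-1/2}\exp\Big(-\frac{\kappa_j\zeta_j^2}{2(1-\kappa_j)}\Big).
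\end{equation}
This is the density of $\bigotimes_jN(0,1-\kappa_j)$ with respect to $\bigotimes_jN(0,1)$, and $\E\Lambda^2=\prod(1-\kappa_j^2)^{-1/2}$.

Consider a sequence of families such that
\begin{equation}\label{hyp}
\max_i\|v_i\|\to0,\qquad \sum_j|\beta_j-\kappa_j|\to0 ,
\end{equation}
for some summable $1\ge\kappa_1\ge\kappa_2\ge\dots\ge0$. We treat two cases; the second is needed in Section 5.
\begin{itemize}
\item[(A)] $\kappa_1<1$. We put $Q'=Q$.
\item[(B)] Each family has finitely many clients, say $N$, all with $\mu_i=1$, and $\kappa_2<1$. Here $\beta_1=1$ and $e_1=\sqrt{\rho/N}$. We let $Q'$ be $Q$ conditioned to have $N$ points, and we omit $j=1$ from \eqref{Lam}.
\end{itemize}
In both cases put $L'=dP/dQ'$.

\begin{lem}\label{mom}
Under \eqref{hyp}, in cases (A) and (B), $\E_{Q'}L'^2\to\E\Lambda^2$.
\end{lem}

\begin{proof}
(A) Since $\E\sum|Z_i|^4\le2\tau\max\|v_i\|^2$, we have $\max|Z_i|\to0$ in probability. Near zero, $\log|(1+z)e^{-z}|^2=-\operatorname{Re}z^2+O(|z|^3)$. By \eqref{diag}, $|G(Z)|^2$ converges in law to $\exp(-\sum\kappa_j\operatorname{Re}w_j^2)$, whose mean is $\prod(1-\kappa_j^2)^{-1/2}$. The majorant $e^V$ converges in law, and its mean converges to the mean of the limit. It is therefore uniformly integrable, and Lemma \ref{second} gives the claim.

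(B) Let $\pi_N=e^{-N}N^N/N!$. Then $L'=\pi_NL$ and $\E_{Q'}L'^2=\pi_N\E|G(Z)|^2$. Write $Z_i=w_1/\sqrt N+Z_i'$. Then $Z'$ is independent of $w_1$, $\sum Z_i'=0$, and \eqref{diag} holds for $Z'$ with $j\ge2$. With $z=1+w_1/\sqrt N$ we have
\[
G(Z)=z^Ne^{-N(z-1)}G(Z'/z).
\]
The density of $z$ is $\frac N\pi e^{-N|z-1|^2}$. Multiplied by $\pi_N|z^Ne^{-N(z-1)}|^2$ it becomes $\frac{N^{N+1}}{\pi N!}|z|^{2N}e^{-N|z|^2}$. This is a probability density under which $\Gamma=N|z|^2$ has the Gamma law of shape $N+1$. By phase invariance of $Z'$,
\[
\E_{Q'}L'^2=\E\big|G\big(Z'\sqrt{N/\Gamma}\big)\big|^2 ,
\]
with $\Gamma$ independent of $Z'$.

Since $\|v_i\|^2\ge1/N$, we have $N\to\infty$ and $\Gamma/N\to1$ in probability. So the integrand converges in law as in (A), with $j\ge2$. Put $V'=\sum|Z_i'|^2$. Because $\sum Z_i'=0$, the inequality of the arithmetic and geometric means bounds the integrand by $(1+V'/\Gamma)^N$. This majorant has the same limit law as $e^{V'}$, and its mean given $Z'$ is $\sum_{k\le N}V'^k/k!\le e^{V'}$. By Fatou's lemma its mean converges to the mean of the limit, so it is uniformly integrable.
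\end{proof}

\begin{lem}\label{law}
Under \eqref{hyp}, in cases (A) and (B), the law of $L'$ under $Q'$ converges to that of $\Lambda$. Moreover $\E_{Q'}|L'-1|\to\E|\Lambda-1|$ and $\E_{Q'}L'^{\,1-s}\to\E\Lambda^{1-s}$ for $0<s<1$.
\end{lem}

\begin{proof}
For each index $j$ in \eqref{Lam} with $\kappa_j>0$, let
\[
Y_j=\sum_{x\in\eta}\frac{e_j(x)}{\sqrt{\rho(x)}}-\int e_j\sqrt\rho .
\]
From $\beta_je_j=\sum_i\langle v_i,e_j\rangle v_i$ and $\sum v_i=\sqrt\rho$ we get $|e_j|/\sqrt\rho\le\max\|v_i\|/\beta_j\to0$. The $Y_j$ are centred and uncorrelated under both laws, with variance $1$ under $Q'$ and $1-\beta_j$ under $P$. (In case (B), $Q'$ consists of $N$ i.i.d.\ points and $e_j\perp\sqrt\rho$.) By the central limit theorem, finitely many $Y_j$ converge jointly to independent normal variables, with variances $1$ and $1-\kappa_j$ respectively.

Let $\Psi$ be a bounded continuous function of finitely many coordinates. By Lemma \ref{mom},
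\[
\E_{Q'}(L'-\Psi(Y))^2=\E_{Q'}L'^2-2\E_P\Psi(Y)+\E_{Q'}\Psi(Y)^2\longrightarrow\E(\Lambda-\Psi(\zeta))^2 .
\]
The limit can be made arbitrarily small, which proves convergence in law. The expectations converge because the second moments are bounded.
\end{proof}

The following lemma is how we check \eqref{hyp}. We identify kernels with integral operators.

\begin{lem}\label{ker}
Attach to the clients disjoint intervals of a common length $\delta\to0$. Put $k_n(x,y)=\delta^{-1/2}v_i(x)$ for $y$ in the interval of client $i$, and $k_n=0$ for other $y$. If $k_n\to k$ locally in measure and $\|k_n\|_2\to\|k\|_2<\infty$, then \eqref{hyp} holds with the eigenvalues $\kappa_j$ of $kk^*$.
\end{lem}

\begin{proof}
The hypotheses imply $k_n\to k$ in $L^2$. Hence $B=k_nk_n^*\to kk^*$ in trace norm. Each eigenvalue converges and so does their sum, which gives convergence in $\ell^1$. Finally $\|v_i\|^2$ is the integral of $k_n^2$ over a strip of width $\delta$, and this tends to zero uniformly in $i$.
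\end{proof}

Let $g(x)=\int f(y)f(x+y)\,dy$. This is a continuous even probability density, with $g(0)=\|f\|_2^2$. Let $K_a$ be the operator on $L^2[0,a]$ with kernel $\gamma g(x-x')$. It is nonnegative with trace $\gamma a\|f\|_2^2$, and its Fourier symbol is
\[
\kappa(\omega)=\gamma|\hat f(\omega)|^2 .
\]
Since $\kappa(\omega)<1$ for $\omega\ne0$, all eigenvalues of $K_a$ are smaller than $1$. Form $\Lambda$ with these eigenvalues and define
\[
\Phi(a)=\tfrac12\E|\Lambda-1| .
\]
This is the total variation distance between white noise on $[0,a]$ and the centred Gaussian noise with covariance $1-K_a$. As $\Lambda$ is positive and not constant, $0<\Phi(a)<1$.

\begin{theo}\label{T2}
Let $f$ be bounded, $\lambda\sigma\to\infty$ and $T/\sigma\to a_0\in(0,\infty)$. Then $\Delta\to\Phi(a_0)$.
\end{theo}

\begin{proof}
Attach $[y_i,y_{i+1})$ to client $i$, so that $k_n(x,y)=\sqrt{\gamma/r(x)}\,f(x-[y])1_{[0,a]}(x)$. By Lemma \ref{riem}, the hypotheses of Lemma \ref{ker} hold with $k(x,y)=\sqrt\gamma f(x-y)1_{[0,a_0]}(x)$. Since $kk^*=K_{a_0}$, case (A) of Lemma \ref{law} applies.
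\end{proof}

\section{Distance from the Poisson process: long windows}

In this section $n\to\infty$ and $a\to\infty$, with no relation between them. For $0<s<1$ put
\begin{gather*}
D_s(P,Q)=-\log\int dP^{1-s}dQ^s,\\
\psi_s(x)=\tfrac12\big[\log(1-sx)-s\log(1-x)\big],\qquad I(s)=\frac1{2\pi}\int_\R\psi_s(\kappa(\omega))\,d\omega .
\end{gather*}
A Gaussian integration gives $-\log\E\Lambda^{1-s}=\sum_j\psi_s(\kappa_j)$. The function $\psi_s$ is increasing, and $0\le\psi_s(x)\le-\frac12\log(1-x)$. Since $\kappa$ is integrable and $1-\kappa(\omega)\ge c\min(\omega^2,1)$, the function $I$ is finite. It is differentiable and strictly concave, and it tends to zero at $0$ and $1$. So it has an interior maximum $I_*=I(s_*)>0$.

We shall prove that $D_s(P,Q)/a\to I(s)$. Recall that $D_s$ is additive over products and does not increase when the same map is applied to both laws. To change the reference law we use H\"older's inequality: if $P,\tilde Q\ll Q$, $s<s'<1$ and $q=(1-s)/(s'-s)$, then
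\begin{equation}\label{holder}
D_s(P,Q)\le\frac{1-s}{1-s'}\Big[D_{s'}(P,\tilde Q)+\log\big\|d\tilde Q/dQ\big\|_{L^q(Q)}\Big].
\end{equation}
If $Q$ and $\tilde Q$ are Poisson with intensities $\rho$ and $u\rho$, where $u$ is bounded, then for $q>0$
\begin{equation}\label{poi}
\log\E_Q(d\tilde Q/dQ)^q=\int\rho\,\big(u^q-1-q(u-1)\big).
\end{equation}
We also use the Kac--Murdock--Szeg\H o limit \cite{KMS}: if $h(x)/x$ is continuous on $[0,1]$, then
\begin{equation}\label{szego}
\lim_{b\to\infty}\frac1b\tr h(K_b)=\frac1{2\pi}\int h(\kappa(\omega))\,d\omega .
\end{equation}
Indeed, for $h(x)=x^p$ both sides equal $\gamma^pg^{*p}(0)$. The general case follows by approximating $h(x)/x$ uniformly by polynomials.

\begin{lem}\label{lower}
$\liminf D_s(P,Q)/a\ge I(s)$.
\end{lem}

\begin{proof}
Fix $\varepsilon>0$, $R>0$ with $\int_{|x|\ge R}g\le\varepsilon$, and $b>0$. Place $m=\lfloor a/(b+R)\rfloor$ intervals of length $b$ in the window, separated by gaps of length $R$. Let $\kappa_1,\dots,\kappa_d$ be the eigenvalues of $K_b$ that exceed $2\varepsilon$, and put $\tilde\kappa_j=\kappa_j-2\varepsilon$. The corresponding orthonormal eigenfunctions are continuous on $[0,b]$. Let $e_{lj}$ be their translates to the $l$-th interval, extended by zero. For $u=\sum\alpha_{lj}e_{lj}$ define
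\[
Y(u)=(\gamma n)^{-1/2}\Big(\sum_{x\in\eta}u(x)-\int u\rho\Big),\qquad F(y)=\int u(y+z)f(z)\,dz .
\]
Then $\Var_PY(u)=\int u^2r-\gamma\int F([y])^2dy$.

We estimate this variance uniformly in $m$ and $\alpha$. By \eqref{L2} on each interval, $\int u^2r=(1+o(1))\|u\|^2$. The function $u^\sharp(x)=\sup_{0\le v\le1/n}|u(x-v)-u(x)|$ has norm $o(1)\|u\|$, because the same $d$ piecewise continuous functions are used on each of the separated intervals. Since $|F([y])-F(y)|\le\int u^\sharp(y+z)f(z)\,dz$, we get $\int F([y])^2dy=\|F\|^2+o(1)\|u\|^2$. Young's inequality, applied to pairs of points in different intervals, gives
\[
\gamma\|F\|^2=\gamma\iint u(x)u(x')g(x-x')\ge\sum_{l,j}(\kappa_j-\varepsilon)\alpha_{lj}^2 .
\]
Now fix $\Theta$ and suppose that all $|\alpha_{lj}|\le\Theta$. Then $Y(u)$ is a sum of independent centred terms $X$ with $\|X\|_\infty=O(n^{-1/2})$, and $\log\E e^X\le\frac12e^{\|X\|_\infty}\Var X$. So, for large $n$,
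\begin{equation}\label{subg}
\E_Pe^{Y(u)}\le\exp\Big(\frac12\sum_{l,j}(1-\tilde\kappa_j)\alpha_{lj}^2\Big).
\end{equation}

Take the $\alpha_{lj}$ to be independent centred normal variables with variance $s\tilde\kappa_j/(1-\tilde\kappa_j)$, each replaced by $0$ if its modulus exceeds $\Theta$. Put $\Psi_j(y)=\E\cosh(\alpha_{1j}y)\ge1$ and $\Psi=\prod_{l,j}\Psi_j(Y(e_{lj}))$. Averaging \eqref{subg} over $\alpha$ gives $\E_P\Psi\le\prod_j(1-s\tilde\kappa_j)^{-m/2}$.

Under $Q$ the intervals are independent. The central limit theorem holds uniformly in $l$, so
\[
\E_Q\Psi^{-(1-s)/s}=\Big(\prod_j\E\Psi_j(\zeta)^{-(1-s)/s}+o(1)\Big)^m .
\]
As $\Theta\to\infty$, the $j$-th expectation decreases to $((1-\tilde\kappa_j)/(1-s\tilde\kappa_j))^{1/2}$. By H\"older's inequality, $\E_QL^{1-s}\le(\E_P\Psi)^{1-s}(\E_Q\Psi^{-(1-s)/s})^s$. Therefore
\[
\liminf\frac{D_s(P,Q)}a\ge\frac1{b+R}\sum_{j\le d}\psi_s(\tilde\kappa_j).
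\]
Let $b\to\infty$, using \eqref{szego} with $h(x)=\psi_s((x-2\varepsilon)_+)$, and then let $\varepsilon\to0$.
\end{proof}

For the opposite inequality we first suppose that $f$ is supported in $[-R,R]$, and describe a single block of length $b\ge2R+1$. Cancelled clients are sent to an extra point $\dagger$ of measure one, so that $W=\R\cup\{\dagger\}$. For $x\in\R$ and $y\in[0,b]$ put
\[
r_b(x)=\int_0^bf(x-y')\,dy',\qquad k(x,y)=\frac{\sqrt\gamma f(x-y)}{\sqrt{r_b(x)}},\qquad k(\dagger,y)=\sqrt{\frac{1-\gamma}b}.
\]
The function $y\mapsto\int_{\{r_b=0\}}f(x-y)\,dx$ is continuous and has integral zero over $[0,b]$. Hence
\begin{equation}\label{null}
f(\cdot-y)=0\ \text{ a.e.\ on }\{r_b=0\},\quad\text{for every }y\in[0,b].
\end{equation}
Let $\kappa_1'\ge\kappa_2'\ge\dots$ be the eigenvalues of $K_b'=k^*k$.

\begin{lem}\label{spec}
If $f$ has compact support, then $\kappa_1'=1>\kappa_2'$ and
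\[
\limsup_{b\to\infty}\frac1b\sum_{j\ge2}\psi_s(\kappa_j')\le I(s).
\]
\end{lem}

\begin{proof}
The kernel of $K_b'$ is symmetric and nonnegative, and $K_b'1=1$. Since $r_b\le1$, we have $K_b'\ge K_b$ both as kernels and as operators. Moreover $r_b=1$ on $[R,b-R]$, $r_b=0$ outside $[-R,b+R]$, and $\int k(x,y)^2dy\le M$ for real $x$. So the eigenvalues $\kappa_j$ of $K_b$ satisfy
\begin{equation}\label{trd}
\kappa_j\le\kappa_j',\qquad\sum_j(\kappa_j'-\kappa_j)\le1+4RM .
\end{equation}

Next we bound the eigenvalues near $1$. Choose $\delta\le1$ with $g\ge g(0)/2$ on $[-\delta,\delta]$. Then
\[
\langle u,(1-K_b')u\rangle=\frac12\iint K_b'(y,y')(u(y)-u(y'))^2\ge c\iint_{|y-y'|\le\delta}(u(y)-u(y'))^2 .
\]
Suppose that $u$ has mean zero on an interval $J$ with $|J|\ge1$. Join $y,y'\in J$ by $p=\lceil|J|/\delta\rceil$ equal steps. The map from $(y,y')$ to the ends of one step has Jacobian $1/p$. By the Cauchy--Schwarz inequality,
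\[
2|J|\int_Ju^2=\iint_{J^2}(u(y)-u(y'))^2\le p^3\iint_{J^2,\ |y-y'|\le\delta}(u(y)-u(y'))^2 .
\]
Cut $[0,b]$ into $j$ equal intervals and require mean zero on each. The min-max principle gives
\begin{equation}\label{gap}
1-\kappa_{j+1}'\ge c\,(j/b)^2,\qquad1\le j\le b .
\end{equation}

Fix a small $\varepsilon>0$. By \eqref{gap}, the terms with $2\le j\le\varepsilon b+1$ contribute at most $Cb\,\varepsilon\log(1/\varepsilon)$ to the sum. The other $\kappa_j'$ lie in $[0,1-c\varepsilon^2]$, where $\psi_s$ is Lipschitz. By \eqref{trd} they contribute at most $\tr h(K_b)+C_\varepsilon$, where $h(x)=\psi_s(\min(x,1-c\varepsilon^2))$. Apply \eqref{szego} and let $\varepsilon\to0$.
\end{proof}

To remove the support condition later, we need to allow a thinned schedule. Fix $\varepsilon\in(0,1/2]$, and let $S$ contain each site independently with probability $1-\varepsilon$. Given $S$, let $P^S$ be the law of the arrivals in the window from the sites of $S$. Let $Q^S$ be the Poisson law with the same intensity $\rho^S$.

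\begin{lem}\label{compact}
If $f$ has compact support, then $\limsup\E D_s(P^S,Q^S)/a\le I(s)$, where the expectation is over $S$.
\end{lem}

\begin{proof}
Fix $s'\in(s,1)$ and $b\ge2R+1$, and put $m=\lceil a/b\rceil+2$. For $1\le l\le m+1$, block $l$ consists of the $N_l$ sites of $S$ in $[(l-2)b,(l-1)b)$. Only clients of the first $m$ blocks can reach the window. Each block is a family on $\R\cup\{\dagger\}$ with all masses equal to one. Denote its intensity and laws by $\rho_l,P_l,Q_l,Q_l'$, as in case (B).

Call a block \emph{good} if $\big|\#(S\cap J)-(1-\varepsilon)n|J|\big|\le n^{2/3}$ for each of its subintervals $J$. By Hoeffding's inequality and a union bound, a block fails to be good with probability $o(1/n)$.

\emph{Step 1: one block.} Translate a good block to $[0,b)$, and let $z_1<\dots<z_N$ be its sites. Attach $[(i-1)b/N,ib/N)$ to $z_i$, and put $z(y)=z_i$ on this interval. Then $\sup|z(y)-y|\to0$, so $f(x-z(y))\to f(x-y)$ in $L^1(\R\times[0,b])$.

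The kernel $k_n$ of Lemma \ref{ker} is obtained from $k$ by replacing $f(x-y)$ with $f(x-z(y))$, also inside $r_b$. Together with \eqref{null}, this shows that $k_n\to k$ and $\int k_n^2dy\to\int k^2dy$ in measure. On $\R$ we have $\int k_n^2dy\le M1_{[-R,b+R]}$, so the norms converge. Lemmas \ref{ker}, \ref{spec} and \ref{law} give
\[
D_{s'}(P_l,Q_l')\to\sum_{j\ge2}\psi_{s'}(\kappa_j')
\]
along every sequence of good blocks, hence uniformly over them. For any block, $dP_l/dQ_l'\le e^{N_l}$ by Lemma \ref{second}, so $D_{s'}(P_l,Q_l')\le bn+1$.

Let $\tilde Q$ be the image of $\bigotimes_{l\le m}Q_l'$ under superposition and restriction to the window. The image of $\bigotimes_{l\le m}P_l$ is $P^S$. Thus
\begin{equation}\label{step1}
\E D_{s'}(P^S,\tilde Q)\le m\Big(\sum_{j\ge2}\psi_{s'}(\kappa_j')+o(1)\Big).
\end{equation}

\emph{Step 2: removing the conditioning.} Fix $S$. Take independent Poisson processes $\eta_1,\dots,\eta_{m+1}$ with intensities $\rho_l$. Their union in the window, $\eta$, has law $Q^S$. Let $E$ be the event that $\eta_l$ has $N_l$ points for every $l\le m$. Then
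\[
\frac{d\tilde Q}{dQ^S}=\frac{\Pr(E\mid\eta)}{\Pr(E)},\qquad\Pr(E)=\prod_{l\le m}\pi_{N_l}\ge(C\sqrt{bn})^{-m}.
\]

We realise the $\eta_l$ as follows. For $l\le m$, take independent Poisson processes on $\R$ with intensities $\min(\rho_l,\rho_{l+1})$. Let $\nu_l$ be their numbers of points and $\bar\mu_l=\E\nu_l$. Give each point of the $l$-th process to $\eta_l$ or $\eta_{l+1}$ by a fair coin. Each $\eta_l$ receives at most half of its intensity from either side. Supply the rest by further independent Poisson processes.

Condition on everything except the coins; this determines $\eta$. Let $X_l$ be the number of the $\nu_l$ points given to $\eta_l$, and put $X_0=0$. The size of $\eta_l$ is a known number plus $X_l-X_{l-1}$. So $E$ prescribes the values of $X_1,\dots,X_m$ one after another. These are independent binomial variables, and no value of $X_l$ has probability above $(1+\nu_l)^{-1/2}$. By Jensen's inequality and the independence of the Poisson variables $\nu_l$,
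\[
\|\Pr(E\mid\eta)\|_q\le\prod_{l\le m}\|(1+\nu_l)^{-1/2}\|_q\le\prod_{l\le m}C_q(1+\bar\mu_l)^{-1/2}.
\]
If blocks $l$ and $l+1$ are good, the $L^1$ convergence in Step 1 gives
\[
\frac{\bar\mu_l}n\ge(1-\varepsilon)\gamma\int_{-R}^R\min\big(\Pr(\xi_0\le x),\Pr(\xi_0\ge x)\big)\,dx-o(1)\ge c
\]
for large $n$, with $c>0$ independent of $b$. For such $l$ the powers of $n$ cancel. Any other $l$ adds $O(\log n)$ to the logarithm of the norm. Hence
\begin{equation}\label{step2}
\E\log\|d\tilde Q/dQ^S\|_{L^q(Q^S)}\le m\big(\log(C_q\sqrt b)+o(1)\big).
\end{equation}

Insert \eqref{step1} and \eqref{step2} in \eqref{holder}, and note that $m/a\to1/b$. Let $b\to\infty$, using Lemma \ref{spec}, and then let $s'\downarrow s$.
\end{proof}

\begin{lem}\label{upper}
For every bounded $f$, $\limsup D_s(P,Q)/a\le I(s)$.
\end{lem}

\begin{proof}
Fix $s'\in(s,1)$ and $\varepsilon\in(0,1/2]$. Let $f_0$ be $f$ conditioned on $[-R,R]$, and define $f_1$ by $f=(1-\varepsilon)f_0+\varepsilon f_1$. As $R\to\infty$, both tend to $f$ in $L^1$ and in $L^2$. For large $R$, $f_1$ is a bounded density, $\|f_1\|_2^2\le2M$ and $f_0\le2M$.

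Let the clients in $S$ use $f_0$ and the others $f_1$, and call their arrivals in the window $\eta_0$ and $\eta_1$. Then $\eta_0\cup\eta_1$ has law $P$. Let $Q_0,Q_1$ be the Poisson laws with the unconditional intensities $\rho_0,\rho_1$ of $\eta_0,\eta_1$. Let $P^S$ and $Q^S$ refer to the density $f_0$.

The process $\eta_1$ is a PSRA process with density $f_1$ and retention probability $\gamma\varepsilon$. For it, $\beta_1\le1/2$, and $\tau\le3\varepsilon Ma$ for large $n$ by \eqref{L2}. Let $L_1$ be its likelihood ratio with respect to $Q_1$. Jensen's inequality, Lemma \ref{second} and \eqref{dom} give
\[
\E\log L_1(\eta_1)\le\log\E_{Q_1}L_1^2\le2\tau\le6\varepsilon Ma .
\]

Compare the law of $(\eta_1,S,\eta_0)$ with the following one: draw $\eta_1$ from $Q_1$, then $S$ from a version of its true conditional law given $\eta_1$, and $\eta_0$ independently from $Q_0$. Under the second law $\eta_0\cup\eta_1$ has law $Q$. Under the first, $\eta_0$ and $\eta_1$ are independent given $S$. So the likelihood ratio is $L_1(\eta_1)\,(dP^S/dQ_0)(\eta_0)$, and
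\[
D_s(P,Q)\le-\log\E\big[L_1(\eta_1)^{-s}e^{-D_s(P^S,Q_0)}\big]\le6\varepsilon Ma+\E D_s(P^S,Q_0),
\]
again by Jensen's inequality.

We now replace $Q_0$ by $Q^S$. We have $\rho^S\le2\rho_0$, $\E\rho^S=\rho_0$ and $\Var\rho^S(x)\le2\varepsilon M\rho_0(x)$. By \eqref{poi},
\[
\E\log\|dQ^S/dQ_0\|_{L^q(Q_0)}\le C_q\int_0^a\frac{\Var\rho^S}{\rho_0}\le2C_q\varepsilon Ma ,
\]
where $C_q$ depends only on $q$. Write $I_0$ for the function $I$ of the density $f_0$. By \eqref{holder} and Lemma \ref{compact},
\[
\limsup\frac{D_s(P,Q)}a\le6\varepsilon M+\frac{1-s}{1-s'}\big(I_0(s')+2C_q\varepsilon M\big).
\]

As $R\to\infty$, $|\hat f_0|^2\to|\hat f|^2$ uniformly and in $L^1$. Also $f_0\ge f$ on a fixed interval of positive mass, so
\[
1-|\hat f_0(\omega)|^2=\iint\big(1-\cos\omega(x-x')\big)f_0(x)f_0(x')\ge c\min(\omega^2,1)
\]
uniformly in large $R$. Hence $I_0(s')\to I(s')$: use dominated convergence for $|\omega|\le1$ and the Lipschitz property of $\psi_{s'}$ on $[0,1-c]$ elsewhere. Let $R\to\infty$, then $\varepsilon\to0$, then $s'\downarrow s$.
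\end{proof}

\begin{theo}\label{T3}
Let $f$ be bounded, $\lambda\sigma\to\infty$ and $T/\sigma\to\infty$. Then $D_s(P,Q)\sim I(s)\,T/\sigma$ for every $s\in(0,1)$, and
\[
1-\Delta=\exp\big(-(I_*+o(1))\,T/\sigma\big).
\]
\end{theo}

\begin{proof}
Lemmas \ref{lower} and \ref{upper} give the first claim. The second follows from it by the usual tilting argument for Chernoff's bound \cite{Ch}. Write $D_s=D_s(P,Q)$. We have $1-\Delta=\E_Q\min(L,1)\le e^{-D_{s_*}}$.

Let $Q_*$ have density $e^{D_{s_*}}L^{1-s_*}$ with respect to $Q$. For small $h$ of either sign,
\[
a^{-1}\log\E_{Q_*}L^h\to I(s_*)-I(s_*-h),
\]
and the limit is $o(|h|)$ as $h\to0$. By Markov's inequality, $Q_*(|\log L|>\delta a)\to0$ for every $\delta>0$. Hence, eventually,
\[
1-\Delta=e^{-D_{s_*}}\,\E_{Q_*}\min(L^{s_*},L^{s_*-1})\ge\tfrac12e^{-D_{s_*}-\delta a}.\qedhere
\]
\end{proof}

For example, take $f(x)=e^{-x}1_{x>0}$ and $\gamma=1$. Then $\kappa(\omega)=1/(1+\omega^2)$ and $I(s)=\frac12\big(\sqrt{1-s}-(1-s)\big)$. The maximum is at $s_*=3/4$, and $I_*=1/8$.

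\section{Distance from the Poisson process: constant rate}

Let $\Pi$ be the Poisson law with constant rate $\gamma\lambda$, that is, with intensity $\gamma n$ in our units. The periodic oscillation of the intensity of $P$ is measured by
\[
H=n\int_0^a(\sqrt r-1)^2 .
\]

\begin{theo}\label{T4}
Let $f$ be bounded and $\lambda\sigma\to\infty$.
\begin{itemize}
\item[(a)] $\dtv(P,\Pi)\to0$ if and only if $T/\sigma\to0$ and $H\to0$.
\item[(b)] If $f$ has bounded variation and $\lambda T\to\infty$, then Theorems \ref{T1}, \ref{T2} and \ref{T3} hold with $\Pi$ in place of $Q$.
\end{itemize}
\end{theo}

\begin{proof}
(a) By \eqref{poi}, $D_{1/2}(Q,\Pi)=\gamma H/2$. So $\dtv(Q,\Pi)\to0$ if and only if $H\to0$. If $a\to0$, then $\tau\le Ma\to0$, and $\Delta\to0$ by Lemma \ref{second} and \eqref{dom}. It remains to show that $a\to0$ is necessary.

Suppose that $a\ge a_0>0$ along a subsequence. Let $N$ count the points in $[0,\lfloor na_0\rfloor/n]$. This interval consists of whole periods, so $N$ has the same mean $\mu\sim\gamma na_0$ under $P$ and $\Pi$. By \eqref{L1},
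\[
\frac{\Var_PN}\mu\to1-\frac\gamma{a_0}\int\Big(\int_0^{a_0}f(x-y)\,dx\Big)^2dy<1 .
\]
Under $\Pi$, $(N-\mu)/\sqrt\mu$ converges to the standard normal law. By Fatou's lemma it cannot do so under $P$. Hence $\dtv(P,\Pi)\not\to0$.

(b) Bounded variation gives $|r-1|\le C/n$ almost everywhere. Thus $\dtv(Q,\Pi)=O(\sqrt H)=O(a/\sqrt{\lambda T})=o(a)$, which settles short and critical windows. By \eqref{poi}, the logarithms of the $L^q$ norms of $dQ/d\Pi$ and $d\Pi/dQ$ are $O(a/n)$ for each fixed $q$. When $a\to\infty$, apply \eqref{holder} in both directions and use the continuity of $I$. This gives $D_s(P,\Pi)/a\to I(s)$, which is all that the tilting argument needs.
\end{proof}

For fixed $\lambda$ and $T$, $H\to0$ by \eqref{L2}. So (a) contains the theorem of \cite{GNS}, for the whole process and without continuity or moment assumptions.

The condition on $H$ cannot be dropped, even under the hypotheses of \cite{GNS}. The first Fourier coefficient of $r$ has modulus $|\hat f(2\pi n)|$. By the Cauchy--Schwarz inequality, each period therefore adds at least $|\hat f(2\pi n)|^2/4$ to $H$. Let $f$ be proportional to
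\[
e^{-x^2/2}\Big(1+\sum_{j\ge1}2^{-j}\cos(2\pi8^jx)\Big),
\]
so that $\hat f(2\pi8^j)\ge c2^{-j}$. For $\lambda=1$, $\sigma=8^j$ and $T=4^j$ we have $T/\sigma\to0$, while $H$ stays bounded away from zero.

\section{Conclusions and open problems}

For a bounded delay density and large $\lambda\sigma$, we have found the leading behaviour of the distance between the PSRA process and the Poisson process with the same intensity. On windows much shorter than $\sigma$, with $\lambda T$ bounded away from zero, the delays enter only through $\|f\|_2^2$. On windows comparable to $\sigma$ the comparison becomes one between two Gaussian noises. On longer windows the best test has an exponentially small error, with an exponent determined by $|\hat f|^2$ and $\gamma$.

Three questions remain open here. We have not determined the rate of convergence in Theorem \ref{T2}, nor the lower order terms in Theorem \ref{T3}. We have not treated unbounded densities, for which $K_a$ may have infinite trace. Finally, our proofs use the independence of the delays throughout, and it would be useful for air traffic to know what happens when neighbouring flights have correlated delays.

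\end{document}
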